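# An Elementary Proof of Generalization Bounds for Robust Learning under Distributional Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision fitted to data from one distribution is often used under another. Li, Mao, Xu and Zhan (2026) bound the resulting excess loss for Distributionally Robust Optimization (DRO) and Robust Satisficing (RS). Their proofs use symmetrization, the bounded-difference inequality, Dudley's theorem and a Rademacher complexity estimate, together with Wasserstein duality. We give a short, self-contained proof of both bounds whose only probabilistic tools are Hoeffding's inequality and the union bound. The key step is a binary expansion of bounded functions, with digits drawn from finite sets and digit ranges that add up exactly to the original range. The assumptions are unchanged, the bounds hold for all target distributions at once, and the constants improve.

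**Keywords:** Distributional Shifts; Distributionally Robust Optimization; Robust Satisficing; Hoeffding's Inequality; Chaining

## 1. Introduction

Training data come from a source distribution, but the cost of a decision is paid under a target distribution. DRO prepares for the difference by minimizing the largest expected loss over a Wasserstein ball of radius $r$. RS fixes an acceptable loss level and minimizes the rate at which that level can be exceeded as the distribution moves.

The main results of Li et al. (2026), their Theorems 1 and 2, bound the excess target loss of these two methods. Each bound has a statistical error of order $n^{-1/2}$ and holds on one event for every target. The known proofs reach this error through several layers of empirical process theory. We show that a one-line recursion can replace those layers.

Section 2 discusses earlier work, Section 3 fixes notation, Section 4 states the results, and Section 5 concludes. Appendix A contains the complete proofs.

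### 1.1. Our Methods and Contributions

Suppose that $\|g\|_\infty\le b$ and that $c_j$ approximates $g$ uniformly to within $b_j=2^{-j}b$. Define
$$
h_j:=\operatorname{clip}_{b_j}\big(c_j-h_1-\dots-h_{j-1}\big),\qquad j\ge1, \tag{1}
$$
where $\operatorname{clip}_s$ truncates values to $[-s,s]$. Then $g=\sum_jh_j$. If each $c_j$ comes from a finite net, there are finitely many possibilities for each digit $h_j$, and Hoeffding's inequality applies to each of them. Since $\sum_j b_j=b$, the confidence terms add up to exactly the confidence term of a single function. No concentration inequality for suprema is needed.

We apply this once, to the Lipschitz envelopes of the losses, and obtain one comparison inequality. Each theorem then follows in a few lines. Table 1 compares the two arguments.

| | Li et al. (2026) | This paper |
|---|---|---|
| Probabilistic results quoted | Hoeffding; symmetrization; bounded differences; Dudley's theorem; Rademacher bound for envelopes | Hoeffding |
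| Other results quoted | Constrained and penalized Wasserstein duality; fragility bound $k_\tau\le L$ | A concave function of one variable has supporting lines |
| Suprema of empirical processes bounded | Three | One |
| Coefficient of $\mathcal C(\mathcal A)/\sqrt n$ | 48 | 24 |
| Coefficient of $L\operatorname{diam}(\mathcal Z)/\sqrt n$ | 72 (DRO), 48 (RS) | 6 |

*Table 1. Inputs and constants of the two proofs.*

## 2. Related Work

Three lines of work bear on our argument.

### 2.1. Statistical Guarantees for DRO and RS

The closest predecessor of Li et al. (2026) is Lee and Raginsky (2018, Theorem 2), who bound the excess worst-case loss of DRO. They pass to envelopes of the losses, cover losses and multipliers jointly, and estimate a Rademacher complexity. Azizian et al. (2023) and Birrell and Shen (2026) also combine duality with entropy integrals. We keep the envelopes and the joint cover of Lee and Raginsky and replace the probabilistic argument.

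RS is due to Long et al. (2023). Li et al. (2024) gave guarantees for it with a dimension-dependent rate. The form of the two bounds below, and the use of envelopes to pass from source to target, are due to Li et al. (2026).

### 2.2. Wasserstein Duality

Our Lemma 2 is a special case of known duality theorems (Mohajerin Esfahani and Kuhn 2018, Gao and Kleywegt 2023). To keep the paper self-contained we prove it, following the one-dimensional concavity argument of Zhang et al. (2025).

### 2.3. Chaining

Approximation at all dyadic scales is the chaining method of Kolmogorov and of Dudley (1967). Combining it with a union bound is also standard; see, for example, Balázs et al. (2016). The usual links $c_j-c_{j-1}$ are bounded only by $3b_j$ (Gaillard and Gerchinovitz 2015, Appendix A), which gives too large a confidence term for the theorems at hand. Our change is the clipping in (1). It resembles the successive truncations in the classical proof of Tietze's extension theorem. We do not know of an earlier use of it for the present purpose.

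## 3. Preliminaries

We work in the setting of Li et al. (2026).

### 3.1. Generalization Error

A decision $x\in\mathcal X$ incurs loss $f_x(z)=f(x,z)$ at an instance $z\in\mathcal Z\subseteq\mathbb R^d$. All distributions are Borel probability measures on $\mathcal Z$. Let $\hat P_n$ be the empirical distribution of $n$ independent draws from the source $P_S$. Let $x_S$ minimize $\mathbb E_{P_S}[f_x]$, with minimum $J_S$. For a target $P_T$, put
$$
J_T:=\inf_{x\in\mathcal X}\mathbb E_{P_T}[f_x],\qquad \mathcal R_{P_T}(x):=\mathbb E_{P_T}[f_x]-J_T .
$$

### 3.2. Robust Methods

The distance $d_W(P,Q)$ is the infimum of $\mathbb E\|y-z\|$ over couplings of $y\sim P$ and $z\sim Q$. For $r\ge0$, write $\mathcal B(Q,r):=\{P:d_W(P,Q)\le r\}$ and
$$
V_r(Q,x):=\sup_{P\in\mathcal B(Q,r)}\mathbb E_P[f_x],\qquad \Lambda_r(Q,x):=V_r(Q,x)-\mathbb E_Q[f_x].
$$
The DRO decision $\hat x_{DRO}$ is any minimizer of $V_r(\hat P_n,\cdot)$.

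For $\epsilon\ge0$, let $\tau_\epsilon:=\inf_x\mathbb E_{\hat P_n}[f_x]+\epsilon$. The RS solution $(\hat x_{RS},k_{\tau_\epsilon})$ is any pair $(x,k)$ that minimizes $k\ge0$ subject to
$$
\mathbb E_P[f_x]-\tau_\epsilon\le k\,d_W(P,\hat P_n)\qquad\text{for all }P. \tag{2}
$$

### 3.3. Hoeffding's Inequality

Write $\Delta_n h:=\mathbb E_{P_S}[h]-\mathbb E_{\hat P_n}[h]$. Suppose that a fixed Borel function $h$ takes values in an interval of length $\ell$, and let $p\in(0,1)$. Hoeffding (1963) proved that
$$
\Pr\left(\Delta_nh>\ell\sqrt{\frac{\log(1/p)}{2n}}\right)\le p. \tag{3}
$$

## 4. Generalization Error Bounds under Distributional Shift

Throughout, $\delta\in(0,1)$. We use the following conditions of Li et al. (2026). They also assume lower semicontinuity in $x$, which plays no role once the minimizers above are given.

**Assumption 1 (Regularity).**

- (a) $D:=\operatorname{diam}(\mathcal Z)<\infty$.
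- (b) $0\le f\le M<\infty$.
- (c) Every $f_x$ is $L$-Lipschitz.

Let $\mathcal N(u)$ be the covering number of $\mathcal A:=\{f_x:x\in\mathcal X\}$ at radius $u$ in the norm $\|\cdot\|_\infty$. Define $\mathcal C(\mathcal A):=\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$ and
$$
\eta_n(\delta):=\frac{24}{\sqrt n}\,\mathcal C(\mathcal A)+\frac{6LD}{\sqrt n}+2M\sqrt{\frac{\log(2/\delta)}{2n}} .
$$

### 4.1. A Comparison Inequality for Both Methods

The expansion (1) extends Hoeffding's inequality from one function to a class.

**Lemma 1 (Uniform Hoeffding inequality).** *Let $b>0$ and $b_j:=2^{-j}b$. Let $\mathcal G$ be a class of functions on $\mathcal Z$ with $\|g\|_\infty\le b$. Suppose that for each $j\ge1$ it has a $b_j$-net in $\|\cdot\|_\infty$ consisting of at most $N_j<\infty$ Borel functions. Then, with probability at least $1-\delta$,*
$$
\Delta_ng\le\sqrt{\frac2n}\left(b\sqrt{\log(1/\delta)}+2\sum_{j\ge1}b_j\sqrt{\log(2N_j)}\right)\qquad\text{for all }g\in\mathcal G .
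$$

We apply the lemma to the envelopes
$$
\phi_{x,k}(z):=\sup_{y\in\mathcal Z}\{f_x(y)-k\|y-z\|\},\qquad k\ge0 .
$$
As a supremum of $k$-Lipschitz functions, $\phi_{x,k}$ is $k$-Lipschitz. The choice $y=z$ and Assumption 1(c) give
$$
f_x\le\phi_{x,k}\le\sup f_x,\qquad\text{and}\qquad \phi_{x,k}=f_x\ \text{ for }k\ge L. \tag{4}
$$

**Lemma 2 (Envelope identities).** *Under Assumption 1, for all $Q$, $x$ and $k,r\ge0$,*
$$
\mathbb E_Q[\phi_{x,k}]=\sup_P\{\mathbb E_P[f_x]-k\,d_W(P,Q)\}, \tag{5}
$$
$$
V_r(Q,x)=\min_{k\ge0}\{kr+\mathbb E_Q[\phi_{x,k}]\}. \tag{6}
$$

**Proposition 1 (Comparison inequality).** *Under Assumption 1, fix a nonrandom pair $x_0\in\mathcal X$, $k_0\ge0$. With probability at least $1-\delta$,*
$$
\mathbb E_{P_S}[\phi_{x,k}-\phi_{x_0,k_0}]\le\mathbb E_{\hat P_n}[\phi_{x,k}-\phi_{x_0,k_0}]+\eta_n(\delta)\qquad\text{for all }x\in\mathcal X,\ k\ge0 .
$$

### 4.2. Generalization Bound for DRO

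**Theorem 1 (DRO).** *Under Assumption 1, fix $r\ge0$. With probability at least $1-\delta$, simultaneously for all $P_T$,*
$$
\mathcal R_{P_T}(\hat x_{DRO})\le\underbrace{L\inf_{P\in\mathcal B(P_S,r)}d_W(P_T,P)}_{\text{shift}}+\underbrace{\Lambda_r(P_S,x_S)}_{\text{regularization}}+\underbrace{J_S-J_T}_{\text{environment gap}}+\underbrace{\eta_n(\delta)}_{\text{statistical error}} .
$$

Theorem 1 of Li et al. (2026) is this inequality with $\eta_n(\delta)$ replaced by the larger quantity
$$
\frac{48}{\sqrt n}\mathcal C(\mathcal A)+\frac{72LD}{\sqrt n}+2M\sqrt{\frac{\log(4/\delta)}{2n}} .
$$

### 4.3. Generalization Bound for RS

**Theorem 2 (RS).** *Under Assumption 1, with probability at least $1-\delta$, simultaneously for all $\epsilon\ge0$ and all $P_T$,*
$$
\mathcal R_{P_T}(\hat x_{RS})\le\underbrace{k_{\tau_\epsilon}\,d_W(P_S,P_T)}_{\text{shift}}+\underbrace{\epsilon}_{\text{regularization}}+\underbrace{J_S-J_T}_{\text{environment gap}}+\underbrace{\eta_n(\delta)}_{\text{statistical error}} .
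$$

Theorem 2 of Li et al. (2026) is this inequality with $\eta_n(\delta)$ replaced by the larger quantity
$$
\frac{48}{\sqrt n}\mathcal C(\mathcal A)+\frac{48LD}{\sqrt n}+2M\sqrt{\frac{\log(2/\delta)}{2n}} .
$$

### 4.4. An Example: The Effect of Clipping

Take $b=1$, $g=0$ and $c_j=(-1)^{j+1}2^{-j}$, with $c_0=0$. The ordinary links $c_j-c_{j-1}$ are $\frac12,-\frac34,\frac38,\dots$, of total length $2$. The digits (1) are $\frac12,-\frac14,-\frac18,\dots$, of total length $1$.

In a union-bound argument, the sum of the bounds on the links multiplies $\sqrt{\log(1/\delta)}$. The other terms do not depend on $\delta$ and cannot absorb any excess. Clipping removes the excess, which is how (3) alone yields the coefficient $2M$ in both theorems.

## 5. Conclusion

Both target-environment bounds of Li et al. (2026) follow from one comparison inequality, and that inequality follows from Hoeffding's inequality applied to the digits of a binary expansion. Lemma 1 does not involve the transport cost, so it can also be used for other robust models whose envelopes have finite entropy integral in the uniform norm.

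## Appendix A. Proofs of Main Results

### A.1. Proof of Lemma 1

*Proof.* Given $g\in\mathcal G$, choose $c_j$ in the $j$th net with $\|g-c_j\|_\infty\le b_j$, and define $h_j$ by (1). We claim that
$$
\|g-h_1-\dots-h_j\|_\infty\le b_j .
$$
This holds for $j=0$. For the inductive step, fix $z$ and let $e:=(g-h_1-\dots-h_{j-1})(z)$, so that $|e|\le2b_j$. The number $t$ that is clipped in (1) satisfies $|t-e|\le b_j$. If $|t|\le b_j$, then $h_j(z)=t$ and the claim holds at $z$. If $t>b_j$, then $e\in[0,2b_j]$, so $e$ is within $b_j$ of $h_j(z)=b_j$. The case $t<-b_j$ is symmetric. Hence $g=\sum_jh_j$ uniformly.

The digit $h_j$ is determined by $c_1,\dots,c_j$. It therefore lies in a fixed set of at most $N_1\cdots N_j$ Borel functions with values in $[-b_j,b_j]$. Apply (3) to each of them with $p=\delta/\prod_{i\le j}(2N_i)$. The failure probabilities total at most $\sum_j2^{-j}\delta=\delta$. When none of these failures occurs, subadditivity of the square root gives, for every $g\in\mathcal G$,
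$$
\Delta_ng=\sum_{j\ge1}\Delta_nh_j\le\sqrt{\frac2n}\sum_{j\ge1}b_j\Big(\sqrt{\log(1/\delta)}+\sum_{i\le j}\sqrt{\log(2N_i)}\Big).
$$
The lemma follows from $\sum_{j\ge1}b_j=b$ and $\sum_{j\ge i}b_j=2b_i$. ∎

### A.2. Proof of Lemma 2

*Proof.* Integrating $f_x(y)\le\phi_{x,k}(z)+k\|y-z\|$ against couplings of $P$ and $Q$ proves "$\ge$" in (5).

For the reverse inequality, fix $\gamma>0$ and a dense sequence $(y_m)$ in $\mathcal Z$. Let $T(z)$ be the first $y_m$ with $f_x(y_m)-k\|y_m-z\|>\phi_{x,k}(z)-\gamma$. By continuity, $T$ is well defined and Borel. If $P$ is the law of $T(z)$ for $z\sim Q$, then
$$
\mathbb E_P[f_x]-k\,d_W(P,Q)\ge\mathbb E_Q\big[f_x(T(z))-k\|T(z)-z\|\big]\ge\mathbb E_Q[\phi_{x,k}]-\gamma .
$$
This proves (5). It follows that $V_r(Q,x)\le kr+\mathbb E_Q[\phi_{x,k}]$ for every $k\ge0$.

It remains to find a $k$ that gives equality. If $r=0$, take $k=L$ and use (4). Suppose that $r>0$. The bounded function $v(\rho):=V_\rho(Q,x)$ is nondecreasing on $[0,\infty)$. It is concave because a mixture of couplings is a coupling of the mixtures. It therefore has a supporting line at $r$, of some slope $k\ge0$. For any $P$, with $\rho=d_W(P,Q)$,
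$$
\mathbb E_P[f_x]-k\rho\le v(\rho)-k\rho\le v(r)-kr .
$$
By (5), $kr+\mathbb E_Q[\phi_{x,k}]\le v(r)$, which proves (6). ∎

### A.3. Proof of Proposition 1

*Proof.* Put $b:=\frac12\min\{M,LD\}$, so that $\sup f_x-\inf f_x\le2b$ for all $x$. If $b=0$, every envelope is constant and the claim is trivial. We may thus assume that $b>0$, that $\mathcal C(\mathcal A)<\infty$ and, by (4), that $k\le L$.

For a bounded function $a$ on $\mathcal Z$, define the centered envelope
$$
g_{a,k}(z):=\sup_{y\in\mathcal Z}\{a(y)-k\|y-z\|\}-\tfrac12(\sup a+\inf a).
$$
It is Lipschitz in $z$, hence Borel, and
$$
\|g_{a,k}-g_{a',k'}\|_\infty\le2\|a-a'\|_\infty+D|k-k'| . \tag{7}
$$
Let $\mathcal G:=\{g_{f_x,k}:x\in\mathcal X,\ 0\le k\le L\}$. Its members have norm at most $b$ by (4). Also $\Delta_ng_{f_x,k}=\Delta_n\phi_{x,k}$, because $\Delta_n$ vanishes on constants.

Let $a'$ run over a $(b_j/4)$-net of $\mathcal A$, and let $k'$ run over the midpoints of $\lceil LD/b_j\rceil$ equal subintervals of $[0,L]$. By (7), the functions $g_{a',k'}$ form a $b_j$-net of $\mathcal G$ of size at most
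$$
N_j:=\mathcal N(b_j/4)\,\lceil LD/b_j\rceil .
$$
We have $LD/b_j\ge4$, and $2\lceil s\rceil\le e^s$ for $s\ge4$. Thus $\sqrt{\log(2N_j)}\le\psi(b_j)$, where $\psi(u):=\sqrt{\log\mathcal N(u/4)}+\sqrt{LD/u}$. Since $\psi$ is nonincreasing,
$$
\sum_{j\ge1}b_j\psi(b_j)\le2\sum_{j\ge1}\int_{b_{j+1}}^{b_j}\psi(u)\,du\le2\int_0^{LD/4}\psi(u)\,du\le8\,\mathcal C(\mathcal A)+2LD .
$$
By Lemma 1 and $2b\le M$, with probability at least $1-\delta/2$,
$$
\Delta_n\phi_{x,k}\le\frac{16\sqrt2\,\mathcal C(\mathcal A)+4\sqrt2\,LD}{\sqrt n}+M\sqrt{\frac{\log(2/\delta)}{2n}}\qquad\text{for all }x,k .
$$
By (3), with probability at least $1-\delta/2$, also $-\Delta_n\phi_{x_0,k_0}\le M\sqrt{\log(2/\delta)/(2n)}$. Add the two inequalities and use $16\sqrt2<24$ and $4\sqrt2<6$. ∎

### A.4. Proof of Theorem 1

*Proof.* Write $\hat x=\hat x_{DRO}$. Let $k_S$ and $\hat k$ attain the minimum in (6) for $(P_S,x_S)$ and $(\hat P_n,\hat x)$, respectively. By the optimality of $\hat x$,
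$$
\hat kr+\mathbb E_{\hat P_n}[\phi_{\hat x,\hat k}]=V_r(\hat P_n,\hat x)\le V_r(\hat P_n,x_S)\le k_Sr+\mathbb E_{\hat P_n}[\phi_{x_S,k_S}].
$$
The pair $(x_S,k_S)$ is nonrandom. On the event of Proposition 1 for this pair,
$$
V_r(P_S,\hat x)\le\hat kr+\mathbb E_{P_S}[\phi_{\hat x,\hat k}]\le k_Sr+\mathbb E_{P_S}[\phi_{x_S,k_S}]+\eta_n(\delta)=J_S+\Lambda_r(P_S,x_S)+\eta_n(\delta).
$$
For every $P_T$ and every $P\in\mathcal B(P_S,r)$, (4) and (5) with $k=L$ give
$$
\mathbb E_{P_T}[f_{\hat x}]\le\mathbb E_P[f_{\hat x}]+L\,d_W(P_T,P)\le V_r(P_S,\hat x)+L\,d_W(P_T,P).
$$
Combine the last two displays, take the infimum over $P$, and subtract $J_T$. ∎

### A.5. Proof of Theorem 2

*Proof.* Write $(\hat x,\hat k)=(\hat x_{RS},k_{\tau_\epsilon})$. By (2) and (5),
$$
\mathbb E_{\hat P_n}[\phi_{\hat x,\hat k}]\le\tau_\epsilon\le\mathbb E_{\hat P_n}[f_{x_S}]+\epsilon .
$$
Apply Proposition 1 to the pair $(x_S,L)$, whose envelope is $f_{x_S}$. The resulting event depends on neither $\epsilon$ nor $P_T$. On that event, (5) gives, for every $P_T$,
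$$
\mathbb E_{P_T}[f_{\hat x}]-\hat k\,d_W(P_T,P_S)\le\mathbb E_{P_S}[\phi_{\hat x,\hat k}]\le J_S+\epsilon+\eta_n(\delta).
$$
Subtracting $J_T$ and rearranging gives the theorem. ∎
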